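# A Short Proof of the Rates for Semiparametric Deconvolution with Unknown Error Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horrace and Parmeter (2008) bound the mean integrated squared error of a deconvolution estimator computed from regression residuals, for an ordinary smooth target density and Normal noise of unknown variance. We derive their rates from two elementary estimates, with no deviation bound for the estimated variance. The regression function is assumed Lipschitz in its parameter, and the parameter estimate $\sqrt n$-consistent in mean square, which is how the original proof uses its assumptions. If the estimate is $\sqrt n$-consistent only in probability, the same rates hold in probability, and an example shows that they can fail in expectation.

**Keywords:** Composed Error, Empirical Characteristic Function, Semi-Uniform Consistency.

**JEL Classification No.:** C14, C21.

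## 1 Introduction

Deconvolution recovers the density of a variable $u$ from observations of $\varepsilon=u+v$, where $v$ is independent noise. The kernel estimator of Stefanski and Carroll (1990) requires the law of $v$ to be known. Meister (2006) allows $v$ to be Normal with unknown variance, provided that the characteristic function of $u$ decays at a polynomial rate. He estimates the variance from the empirical characteristic function at one high frequency and truncates the result.

In a regression, $\varepsilon$ is not observed and residuals take its place, as in the panel data work of Horowitz and Markatou (1996). Horrace and Parmeter (2008), henceforth HP, apply Meister's estimator to cross-sectional residuals. Their main result, Theorem 3.1, gives logarithmic rates for the mean integrated squared error (MISE) in three ranges of smoothness. A journal version appeared as Horrace and Parmeter (2011); our numbered citations and comments refer to the 2008 paper.

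This paper gives a short, self-contained proof of those rates for the same estimator. The proof rests on one observation: **the truncation makes the whole estimator a Lipschitz function of the empirical characteristic function.** The Lipschitz constant is $n^{1/4}$ up to logarithms, while the empirical characteristic function has an error of about $n^{-1/2}$. We may therefore replace it by the true characteristic function everywhere, including inside the variance estimate. What remains is a deterministic integral, and one calculation bounds it in all three ranges.

One hypothesis needs care. HP state $\sqrt n$-consistency of the regression estimate in probability, but their proof uses it in mean square. Under the literal reading their MISE bound is false (Proposition 4.1). We prove the MISE bound under the mean square reading (Theorem 3.1), and the same rates in probability under the literal one (Corollary 4.1).

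Section 2 describes the earlier arguments. Section 3 sets out the model, two lemmas and the theorem. Section 4 examines the hypothesis on the regression estimate, and section 5 concludes. All proofs are in the appendix.

## 2 Unknown Error Variance – The Existing Arguments

Normal noise leads to logarithmic rates even when its variance is known; see Carroll and Hall (1988) and Fan (1991). Butucea and Matias (2005) obtain minimax rates when the scale of the noise is unknown. Cai, Horrace and Parmeter (2021) adapt Meister's method to Laplace noise.

The closest work is HP's proof and the argument of Meister (2006) on which it relies. We know of no other proof of the theorem. HP first expand the variance estimate to isolate the effect of the residuals. They then bound the MISE by four terms, one of which contains the probability that the variance estimate misses its target by more than a threshold. A further lemma bounds the two tails of that probability. The final comparison of terms, in three cases, is quoted from Meister's Theorem 2. Splitting on such an event is also the method in related problems, such as the unknown stable index of Butucea, Matias and Pouet (2008) and the Lévy triplet of Gugushvili (2008).

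The proof below needs no expansion of the variance estimate, no threshold, no exceptional event, no tail inequality and no division into cases. From Meister and HP we keep the use of Parseval's identity and the linearization of the Normal factor, now applied to a nonrandom quantity. Comparing a plug-in estimator with its population version is a standard device. So is confining an estimate to an interval on which an inverse map is Lipschitz; Issartel and Roueff (2026), for example, do this for a variance estimate in a different problem. Our contribution is to apply these devices to the density estimator as a whole.

## 3 The estimation problem

The data follow

$$y_j=m(x_j;\beta)+\varepsilon_j,\qquad \varepsilon_j=u_j+v_j,\qquad j=1,\dots,n. \tag{1}$$

Write $f_u$ for the density of $u_j$, write $h_u$ and $h_\varepsilon$ for characteristic functions, and let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$.

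**Assumption 3.1** *The pairs $(u_j,v_j)$ are i.i.d., and $u_j$ is independent of $v_j$.*

**Assumption 3.2** *The noise is $N(0,\sigma^2)$, with $\sigma^2>0$ unknown.*

**Assumption 3.3** *For fixed $C_2>C_1>0$, $T>0$ and $\delta>1$, the density $f_u$ lies in the class $\mathcal F_u$ defined by*

$$C_1|\tau|^{-\delta}\le |h_u(\tau)|\le C_2|\tau|^{-\delta}\qquad\text{for } |\tau|\ge T.$$

Thus $h_\varepsilon(\tau)=e^{-\sigma^2\tau^2/2}h_u(\tau)$. Given an estimate $\beta_n$, put

$$\hat\varepsilon_j=y_j-m(x_j;\beta_n),\qquad \hat h(\tau)=\frac1n\sum_{j=1}^n e^{i\tau\hat\varepsilon_j}.$$

The tuning sequences are

$$k_n=\sqrt{\frac{\ln n}{\ln\ln n}},\qquad \lambda_n=\frac{\ln k_n}{k_n},\qquad \sigma_n^2=\frac{\ln\ln n}{4},\qquad c_n=a\,k_n^{-b}, \tag{2}$$

where $a>0$ and $b\in\mathbb R$ are arbitrary constants. The estimator is

$$\hat\sigma_n^2=\text{the point of }[0,\sigma_n^2]\text{ nearest to }-\frac{2}{k_n^2}\ln\frac{|\hat h(k_n)|}{c_n}, \tag{3}$$

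$$\hat f_u(z)=\frac1{2\pi}\int_{-1/\lambda_n}^{1/\lambda_n}e^{-i\tau z+\hat\sigma_n^2\tau^2/2}\,\hat h(\tau)\,d\tau, \tag{4}$$

with $\hat\sigma_n^2=\sigma_n^2$ if $\hat h(k_n)=0$. These are HP's equations (7) and (8), with the modulus supplied so that the logarithm is real. The natural choice of $(a,b)$ is $(C_1,\delta)$, and HP's printed formula corresponds to $(C_1,-\delta)$. Both are covered, as is any misspecification of these constants.

Two assumptions concern the regression step.

**Assumption 3.4** *For some $L\ge1$, $|m(x;\beta')-m(x;\beta)|\le L|\beta'-\beta|$ whenever $|\beta'-\beta|\le 1/L$ and $x$ is in the support of the regressors.*

**Assumption 3.5** *For some $M$, $E\min\{1,|\beta_n-\beta|^2\}\le M/n$ for all $n$ and all error laws under consideration.*

Assumption 3.4 holds if the regressors have bounded support, as HP assume, and $\partial m/\partial\beta$ is jointly continuous. It is the property used in their mean value step (16). Assumption 3.5 is what their equations (20)–(27) use when they bound the expected square of an $O_p(n^{-1/2})$ term by a constant over $n$.

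The residuals enter the proof only through

$$D_n=\min\Big\{1,\ \frac1n\sum_{j=1}^n|\hat\varepsilon_j-\varepsilon_j|\Big\}.$$

Since $D_n\le 1$, Assumption 3.4 gives

$$D_n\le L\min\{1,|\beta_n-\beta|\}. \tag{5}$$

Let $\bar\sigma_n^2$ and $\bar f_u$ be defined by (3) and (4) with $h_\varepsilon$ in place of $\hat h$. Neither is random. The rate is

$$\rho_n=\left(\frac{(\ln\ln n)^3}{\ln n}\right)^{r/2},\qquad r=\min\{2\delta-1,\,4\}.$$

Throughout, $n_0$ and $C$ depend only on $C_1,C_2,T,\delta,a,b$, and $C$ may change from line to line.

**Lemma 3.1** *Under Assumption 3.1, for $n\ge n_0$ and arbitrary real random variables $\hat\varepsilon_1,\dots,\hat\varepsilon_n$,*

$$E\|\hat f_u-\bar f_u\|^2\le n^{3/5}\left(n^{-1}+ED_n^2\right).$$

This lemma accounts for all the randomness: the sampling error, the use of residuals, and the fluctuation of $\hat\sigma_n^2$. Any dependence among them is allowed.

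**Lemma 3.2** *Under Assumptions 3.1–3.3, for $n\ge n_0$ and $\sigma^2\le\sigma_n^2$,*

$$\|\bar f_u-f_u\|^2\le C\rho_n.$$

The triangle inequality now gives the main result.

**Theorem 3.1** *Let Assumptions 3.1–3.3 hold, with $n\ge n_0$ and $\sigma^2\le\sigma_n^2$. For arbitrary real random variables $\hat\varepsilon_1,\dots,\hat\varepsilon_n$,*

$$E\|\hat f_u-f_u\|^2\le C\rho_n+2n^{3/5}ED_n^2. \tag{6}$$

*If the $\hat\varepsilon_j$ are the regression residuals and Assumptions 3.4 and 3.5 hold, then*

$$\sup_{f_u\in\mathcal F_u}E\|\hat f_u-f_u\|^2\le C'\begin{cases}(\ln\ln n)^{3\delta-1.5}(\ln n)^{0.5-\delta}, & \delta<2.5,\\[2pt] (\ln\ln n)^{6}(\ln n)^{-2}, & \delta\ge2.5,\end{cases} \tag{7}$$

*where $C'$ depends only on $C_1,C_2,T,\delta,a,b,L,M$. If Assumption 3.5 holds only on a subfamily of $\mathcal F_u$, then (7) holds on that subfamily.*

The condition $\sigma^2\le\sigma_n^2$ defines HP's noise class $\mathcal F_v$, and (7) is uniform over it. Every fixed variance satisfies the condition eventually, which gives semi-uniform consistency. The last sentence of the theorem is useful when the model has an intercept, since the location of $u$ must then be normalized.

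For $\delta\le2.5$ the rates in (7) are HP's. For $\delta>2.5$ the power of $\ln\ln n$ is 6 where theirs is 7. At $\delta=2.5$, the first integral in the bound on $E$ in HP's Lemma 3.2 contributes a term of order $(\ln\ln n)^7(\ln n)^{-2}$, so that bound does not reach the stated power 6. The factor $(\ln k)^{-2}$ in (12) below closes this gap.

HP display their rates without a constant, but one must be understood. The Fourier transform of $\hat f_u$ vanishes for $|\tau|>1/\lambda_n$, so for large $n$

$$\|\hat f_u-f_u\|^2\ge \frac{C_1^2\,\lambda_n^{2\delta-1}}{\pi(2\delta-1)},\qquad\text{where}\quad\lambda_n^2\sim\frac{(\ln\ln n)^3}{4\ln n},$$

and rescaling $u$ makes $C_1$ as large as we please. This inequality also shows that (7) gives the exact order for this estimator when $\delta\le2.5$.

## 4 Required properties of the regression estimator

For least squares, (6) can be applied directly. Take a linear model with $d$ coefficients, regressors independent of the errors, and $u$ of mean zero and finite variance. The vector $\varepsilon-\hat\varepsilon$ is the projection of $\varepsilon$ on the column space of the design, so $ED_n^2\le d\operatorname{Var}(\varepsilon_1)/n$. Hence the MISE is $O(\rho_n)$. This covers HP's Monte Carlo design.

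Inequality (6) also yields results under weaker conditions than Assumption 3.5. Part (a) below uses HP's consistency hypothesis exactly as they state it.

**Corollary 4.1** *Let Assumptions 3.1–3.4 hold.*

*(a) If $\sqrt n(\beta_n-\beta)=O_p(1)$, then $\|\hat f_u-f_u\|^2=O_p(\rho_n)$.*

*(b) If $E|\sqrt n(\beta_n-\beta)|^q=O(1)$ for some $q>0$, then $E\|\hat f_u-f_u\|^2=O(\rho_n)$.*

*Each conclusion is uniform over any family of laws, with $f_u\in\mathcal F_u$ and $\sigma^2\le\sigma_n^2$, on which its hypothesis is uniform.*

The hypothesis in (a) does not give the conclusion in (b), because it lets $\beta_n$ be far from $\beta$ with a probability that vanishes very slowly.

**Proposition 4.1** *Let $m(x;\beta)=\beta x$, with the $x_j$ i.i.d. uniform on $\{1,2\}$ and independent of the errors. There is an estimator $\beta_n$ with the following properties under Assumptions 3.1–3.3. First, $\sqrt n(\beta_n-\beta)=O_p(1)$ at every $\beta$, $\sigma^2$ and $f_u$. Second, if $\beta=0$ and $u$ has finite variance, then*

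$$\liminf_{n\to\infty}\ (\ln\ln n)\,E\|\hat f_u-f_u\|^2>0.$$

The proposition applies, for instance, to Laplace $u$, for which $\delta=2$. All of HP's assumptions then hold as literally stated, but the MISE is not bounded by any multiple of their rate. Some condition beyond $O_p$ is therefore needed in any proof of (7).

## 5 Conclusions

The truncation of the variance estimate makes the estimator of Meister and HP stable under perturbation of the characteristic function. Its risk is therefore bounded by a deterministic approximation error, a polynomially small sampling term, and a term measuring the accuracy of the residuals. For a Lipschitz regression function, this gives HP's rates in MISE when $\sqrt n(\beta_n-\beta)$ has a bounded moment, and in probability when it is only bounded in probability.

Inequality (6) makes no use of the parametric form of the regression. It gives the same rates for any regression method whose residuals satisfy $ED_n^2=O(n^{-2/3})$.

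## Appendix: Proofs of the Results

Write $k=k_n$ and $\lambda=\lambda_n$. Choose $n_0\ge16$ so that $k\ge\max\{e,T\}$ for $n\ge n_0$. Then $1\le\ln k\le\ln\ln n$, so $1/\lambda\le k$ and $\lambda^r\le\rho_n$.

**Proof of Lemma 3.1:**

Put $\Delta(\tau)=|\hat h(\tau)-h_\varepsilon(\tau)|$, $\hat g=e^{-\hat\sigma_n^2k^2/2}$ and $\bar g=e^{-\bar\sigma_n^2k^2/2}$. The monotone map $s\mapsto e^{-sk^2/2}$ takes $[0,\sigma_n^2]$ onto $[n^{-1/8},1]$. By (3), $\hat g$ and $\bar g$ are therefore the points of $[n^{-1/8},1]$ nearest to $|\hat h(k)|/c_n$ and $|h_\varepsilon(k)|/c_n$. Projection on an interval does not increase distances, so

$$|\hat g-\bar g|\le\Delta(k)/c_n.$$

For $|\tau|\le k$ let $p=\tau^2/k^2\in[0,1]$. On $[n^{-1/8},1]$, the function $g\mapsto g^{-p}$ and its derivative are both at most $n^{1/4}$ in absolute value. Since $|h_\varepsilon|\le1$,

$$\big|e^{\hat\sigma_n^2\tau^2/2}\hat h(\tau)-e^{\bar\sigma_n^2\tau^2/2}h_\varepsilon(\tau)\big|=\big|\hat g^{-p}\hat h(\tau)-\bar g^{-p}h_\varepsilon(\tau)\big|\le n^{1/4}\Big(\Delta(\tau)+\frac{\Delta(k)}{c_n}\Big). \tag{8}$$

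The average $n^{-1}\sum_je^{i\tau\varepsilon_j}$ has mean $h_\varepsilon(\tau)$ and variance at most $1/n$. It differs from $\hat h(\tau)$ by at most $\min\{2,\,|\tau|n^{-1}\sum_j|\hat\varepsilon_j-\varepsilon_j|\}\le2kD_n$. Hence

$$E\Delta(\tau)^2\le 8k^2\left(n^{-1}+ED_n^2\right)\qquad\text{for }|\tau|\le k. \tag{9}$$

Square (8), take expectations and integrate over $|\tau|\le1/\lambda\le k$. By Parseval's identity and (9),

$$E\|\hat f_u-\bar f_u\|^2\le\frac{16}{\pi}k^3\left(1+c_n^{-2}\right)\cdot n^{1/2}\left(n^{-1}+ED_n^2\right).$$

The factor before $n^{1/2}$ grows no faster than a power of $\ln n$, so it is at most $n^{1/10}$ once $n_0$ is large enough. ∎

**Proof of Lemma 3.2:**

Since $|h_\varepsilon(k)|=e^{-\sigma^2k^2/2}|h_u(k)|$, the number $\bar\sigma_n^2$ is the point of $[0,\sigma_n^2]$ nearest to $\sigma^2-2k^{-2}\ln(|h_u(k)|/c_n)$. That interval contains $\sigma^2$. By Assumption 3.3, $|h_u(k)|/c_n$ lies between $(C_1/a)k^{b-\delta}$ and $(C_2/a)k^{b-\delta}$. Therefore

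$$|\bar\sigma_n^2-\sigma^2|\le\frac2{k^2}\left|\ln\frac{|h_u(k)|}{c_n}\right|\le\frac{C\ln k}{k^2}=\frac{C\lambda^2}{\ln k}. \tag{10}$$

Parseval's identity gives

$$\pi\|\bar f_u-f_u\|^2=\int_0^{1/\lambda}\big(e^{(\bar\sigma_n^2-\sigma^2)\tau^2/2}-1\big)^2|h_u(\tau)|^2\,d\tau+\int_{1/\lambda}^\infty|h_u(\tau)|^2\,d\tau. \tag{11}$$

In the first integral $\lambda\tau\le1$, so by (10) the exponent is at most $C(\lambda\tau)^2/\ln k\le C$ in absolute value. From $|e^w-1|\le|w|e^{|w|}$ and $r\le4$, the squared bracket is at most $C(\lambda\tau)^r/(\ln k)^2$.

Next, Assumption 3.3, $|h_u|\le1$ and $1+r\le2\delta$ give $|h_u(\tau)|^2\le C(1+\tau)^{-1-r}$ for all $\tau\ge0$. Substituting both bounds in (11),

$$\|\bar f_u-f_u\|^2\le\frac{C\lambda^r}{(\ln k)^2}\int_0^{k}\frac{d\tau}{1+\tau}+C\lambda^r\le C\lambda^r\le C\rho_n. \tag{12}$$

∎

**Proof of Theorem 3.1:**

Apply the two lemmas to $\|\hat f_u-f_u\|^2\le2\|\hat f_u-\bar f_u\|^2+2\|\bar f_u-f_u\|^2$. Since $n^{-2/5}\le C\rho_n$, this gives (6). By (5) and Assumption 3.5, $n^{3/5}ED_n^2\le L^2Mn^{-2/5}$, and (7) follows. ∎

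The proof of the main theorem is now complete. The remaining proofs concern section 4.

**Proof of Corollary 4.1:**

Take $n\ge n_0$ with $\sigma^2\le\sigma_n^2$, and let $G_n=\{D_n\le n^{-1/3}\}$. Apply (6) to the variables that equal $\hat\varepsilon_j$ on $G_n$ and $\varepsilon_j$ off $G_n$. This gives

$$E\big[\|\hat f_u-f_u\|^2\,1_{G_n}\big]\le C\rho_n+2n^{-1/15}\le C\rho_n. \tag{13}$$

By (5), $P(G_n^c)\le P(\sqrt n|\beta_n-\beta|>n^{1/6}/L)$.

In case (a) this probability tends to zero. By (13) and Markov's inequality, $P(\|\hat f_u-f_u\|^2>K\rho_n)\le C/K+P(G_n^c)$ for every $K>0$, which proves (a).

In case (b), $P(G_n^c)=O(n^{-q/6})$. Parseval's identity gives $\|f_u\|^2\le C$ and, for every sample,

$$\|\hat f_u\|^2\le\lambda^{-1}e^{\sigma_n^2/\lambda^2}=\lambda^{-1}n^{1/(4(\ln k)^2)}=n^{o(1)}.$$

So $G_n^c$ contributes at most $n^{-q/6+o(1)}=o(\rho_n)$ to the MISE, and (13) proves (b). These bounds depend on the law only through $P(G_n^c)$, which gives the uniformity. ∎

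**Proof of Proposition 4.1:**

Let $\beta_n^\circ$ be the sample median of the $y_j$ with $x_j=2$ minus that of the $y_j$ with $x_j=1$, or zero if a group is empty. The density of $\varepsilon$ is a Normal convolution, so it is continuous and positive. Sample medians are then $\sqrt n$-consistent, and $\sqrt n(\beta_n^\circ-\beta)=O_p(1)$.

Let $A_n$ be the event that $x_j=1$ for all $j\le\lfloor\log_2\ln\ln n\rfloor$, so that $1/\ln\ln n\le P(A_n)\le2/\ln\ln n$. Set $\beta_n=n$ on $A_n$ and $\beta_n=\beta_n^\circ$ otherwise. The first property holds because $P(A_n)\to0$.

Now let $\beta=0$, let $u$ have finite variance, and put $B_n=\{\max_j|\varepsilon_j|\le n/2\}$. This event is independent of $A_n$, and $P(B_n^c)\le4E\varepsilon_1^2/n\to0$. On $A_n\cap B_n$, every residual $\hat\varepsilon_j=\varepsilon_j-nx_j$ is at most $-n/2$. By (4),

$$\hat f_u(z)=\frac1n\sum_{j=1}^nW(z-\hat\varepsilon_j),\qquad W(w)=\frac1\pi\int_0^{1/\lambda}\cos(\tau w)\,e^{\hat\sigma_n^2\tau^2/2}\,d\tau.$$

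The exponential is nondecreasing in $\tau$ and at most $n^{1/8}$, so integration by parts gives $|W(w)|\le n^{1/8}/|w|$.

Fix a bounded interval $I$ with $\int_If_u^2>0$. For large $n$, on $A_n\cap B_n$ we have $\sup_I|\hat f_u|\le4n^{-7/8}$, and hence $\|\hat f_u-f_u\|^2\ge\frac12\int_If_u^2$. Since $P(A_n\cap B_n)\ge(1-o(1))/\ln\ln n$, the second property follows. ∎
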